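# On-Policy Data without Mixing: Exact Sampling and Optimal Rates in Unknown MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy sampling can produce data that is more on-policy than data from the target policy itself. Existing methods do this by correcting action frequencies. In a continuing task they must still wait for the target policy to mix, and we show that the wait can be exponential whatever estimator is used. We then remove the dependence on the policy. Consider an unknown Markov decision process with $S$ states, diameter $D$ and smallest positive transition probability $p$, and let $B=DS^2/p$. We introduce *Spanning-Forest Sampling*, which follows a single trajectory without resets. After one calibration phase of polynomial length, which succeeds with high probability, it draws independent and *exactly* on-policy states for any policy and any discount factor in $O(B)$ expected steps each. We prove that this cost is optimal. For small $\varepsilon$, we also show that policy evaluation has minimax complexity $\Theta(B/\varepsilon^2)$, whereas collecting a data set with sampling error $\varepsilon$ has minimax complexity $\Theta(B/\varepsilon^3)$. The method also gives unbiased average-reward policy gradients without a mixing assumption.

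## 1 Introduction

Many reinforcement learning (RL) algorithms need data distributed according to a target policy. Zhong et al. (2022) observed that running this policy is only one way to obtain such data, and not always the fastest. Their method, Robust On-Policy Sampling (ROS), favors actions that have so far been taken too rarely.

A small example suggests that much larger gains are possible. An agent can stay in its current room or switch to the other one. The target policy switches with probability $10^{-6}$ in the left room and $3\cdot10^{-6}$ in the right room, so in the long run it spends three quarters of its time on the left. In a thousand on-policy steps it will almost certainly never switch. An agent that stays left for 750 steps and then moves right has nearly perfect on-policy data.

In this example the agent knows the dynamics. When they are unknown, it does not know the distribution that it should reproduce. That distribution may depend on transitions that the target policy tries once in exponentially many steps. The agent can go and measure those transitions, but each measurement adds off-policy steps to its data.

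This leads to the question: "how quickly can an agent produce on-policy data in an unknown environment, and must the answer depend on how quickly the policy mixes?" We answer it for finite environments with a method called *Spanning-Forest Sampling* (SFS). With $B=DS^2/p$, the worst-case costs over all target policies are as follows.

| Goal | Steps used by SFS | Steps needed by any method |
|---|---|---|
| Each exact on-policy sample | $O(B)$ | $\Omega(B)$ |
| Policy value to accuracy $\varepsilon$ | $O(B/\varepsilon^2)$ | $\Omega(B/\varepsilon^2)$ |
| Data set with sampling error $\varepsilon$ | $O(B/\varepsilon^3)$ | $\Omega(B/\varepsilon^3)$ |

The table hides no logarithms. With $A$ actions, calibration adds a one-time cost of $\tilde O(SAB)$, which becomes $\tilde O(SAB/\varepsilon)$ in the last row.

Our contribution has two parts. The first is a sampler that is exponentially faster than both on-policy sampling and ROS on some tasks, and whose cost bound is the same for every policy. The second is a sharp account of the limits of off-policy sampling. In particular, making an entire data set on-policy costs a factor $1/\varepsilon$ more than evaluating the policy.

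## 2 Related Work

Zhong et al. (2022) analyze ROS in episodic tasks and note that it leaves the error caused by random transitions untouched. Corrado and Hanna (2026) prove that choosing the most under-sampled action is also consistent in irreducible continuing tasks, without a rate for the state distribution. Other methods choose a behavior policy to reduce estimator variance in episodic tasks (Hanna et al., 2017; Mukherjee et al., 2022). Self-repellent samplers (Doshi et al., 2023; Hu et al., 2026) reduce the sampling error of a Markov chain, but require a target distribution that is known up to normalization.

Exact sampling from an unknown Markov chain was studied by Lovász and Winkler (1995) and by Propp and Wilson (1998), who also use random spanning trees. Zahavy et al. (2020) apply exact sampling to RL. The running times in these works grow with a hitting, cover or mixing time of the chain. We use the agent's control of its actions to avoid all such quantities.

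The diameter is known to govern reward maximization (Jaksch et al., 2010) and the collection of prescribed samples (Tarbouriech et al., 2021). Our calibration phase follows the known-state scheme of Kearns and Singh (2002). A lower bound on positive transition probabilities is a common assumption in statistical model checking (Daca et al., 2017).

The closest ideas come from perturbation theory and from Bernoulli factories. O'Cinneide (1993) showed that small *relative* errors in transition probabilities cause small relative errors in the stationary distribution, however slowly the chain mixes. Solan (2003) proved a related result for stochastic games. Combining such a bound with uniform exploration already gives a biased value estimate in $\tilde O(SAB/\varepsilon^2)$ steps. We remove the bias and the factor $SA$ in the leading term, and prove optimality. A Bernoulli factory turns flips of an unknown coin into a flip of a related coin (Keane and O'Brien, 1994; Huber, 2016). Niazadeh et al. (2021) combine such factories with sums over spanning trees to sample matchings. To our knowledge, the exact sampler below, the $\varepsilon^{-3}$ law and the matching lower bounds are new.

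## 3 Preliminaries

### 3.1 Notation

The environment is a Markov decision process (MDP) with at most $S\ge2$ states, at most $A\ge2$ actions, rewards $R(s,a)\in[0,1]$ and an unknown transition function $P$. A *transition* is a triple $e=(s,a,s')$, and we write $P(e)=P(s'|s,a)$. The agent starts in $s_0$ and follows one trajectory without resets. A *sampler* is any randomized rule for choosing actions from the history. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.** From any state, any other state can be reached in at most $D$ expected steps by some policy. Here $D\ge1$.

**Assumption 2.** Every transition has $P(e)=0$ or $P(e)\ge p$.

Let $\mathcal M(S,A,D,p)$ be the class of these MDPs, and put $B=DS^2/p$. Neither assumption involves the target policy, whose action probabilities may be arbitrarily small. The agent is not told which transitions are possible.

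### 3.2 Policy Evaluation

We are given a stationary target policy $\pi$. For $\gamma\in[0,1)$, its discounted state distribution is
$$d^\pi_\gamma(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi).$$
The limit $d_1^\pi=\lim_{\gamma\uparrow1}d_\gamma^\pi$ always exists. It is the long-run average state distribution from $s_0$, and it is stationary under $\pi$ (Puterman, 1994). We do not assume irreducibility or aperiodicity.

The *on-policy distribution* is $\mu^\pi(s,a)=d_1^\pi(s)\pi(a|s)$. Writing $\mu(f)$ for the mean of $f$ under $\mu$, the value of $\pi$ is $v(\pi)=\mu^\pi(R)$.

### 3.3 Monte Carlo Policy Evaluation

Let $\mu_n$ be the empirical distribution of the first $n$ state-action pairs. The Monte Carlo estimate of $v(\pi)$ is $\mu_n(R)$. We define the *sampling error* of a sampler as
$$\operatorname{err}_n=\sup_{f}\ \mathbf E\,\big|\mu_n(f)-\mu^\pi(f)\big|,$$
where $f$ ranges over functions from state-action pairs to $[0,1]$. This is the Monte Carlo error for the least favorable reward. Every step counts, and no data is discarded or reweighted.

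## 4 Why Correct Action Frequencies Are Not Enough

Call a sampler *count-matching* if its visit counts always satisfy $|N(s,a)-\pi(a|s)N(s)|\le1$. With two actions, tabular ROS is count-matching (Zhong et al., 2022, Lemma 1).

**Proposition 1.** *For every even $S\ge4$, there are two MDPs in $\mathcal M(S,2,2S,1/3)$ with the following property. Let $\pi$ be uniformly random, and collect $n\le2^{S/2-1}$ steps by on-policy sampling or by any count-matching sampler. Then every estimator of $v(\pi)$ has expected absolute error at least $1/30$ in one of the two MDPs.*

*Proof.* See Appendix A. ∎

**Remark 1.** The proposition covers every estimator, so reweighting or fitting a model afterwards cannot help. The data has to be collected differently.

To see how, return to the two rooms. Suppose the policy attempts to switch with known, tiny probabilities: $\alpha$ on the left and $\beta$ on the right. The attempts succeed with unknown probabilities $q$ and $r$. The stationary odds of right to left are $\alpha q:\beta r$.

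Now propose "right" or "left" with odds $\alpha:\beta$. Deliberately attempt the crossing into the proposed room, accept if it succeeds, and otherwise start again. The accepted room is exactly stationary, and the cost does not grow as $\alpha,\beta\to0$. The rare actions are handled by arithmetic, and only the environment's randomness is sampled.

With more states, the single crossing becomes a spanning forest. Requiring all of its transitions to succeed could take about $p^{-S}$ attempts. The next section reduces the expected number of attempts to at most two.

## 5 On-Policy Data Collection with Spanning Forests

A *forest* $F$ declares some states to be roots and assigns one transition $(s,a,s')$ to every other state $s$. Following these transitions from any state must lead to a root. Let $\operatorname{root}(F)$ be the root reached from $s_0$. For a nonnegative function $Q$ on transitions, define
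$$w_Q(F)=\prod_{(s,a,s')\in F}\pi(a|s)\,Q(s,a,s').$$

For $\gamma<1$, let $c_\gamma(F)=\gamma^{\#\text{transitions}}(1-\gamma)^{\#\text{roots}}$. Let $z$ be the smallest number of roots in a forest with $w_P(F)>0$. Set $c_1(F)=1$ if $F$ has $z$ roots, and $c_1(F)=0$ otherwise. Note that $z$ depends on $P$ only through its support.

If $F$ is drawn with probability proportional to $c_\gamma(F)w_P(F)$, then $\operatorname{root}(F)$ has law $d^\pi_\gamma$. This classical fact is Lemma 1 in Appendix B.

### 5.1 Spanning-Forest Sampling

SFS first learns a slight overestimate $U$ of $P$. It proposes a forest using $U$, and accepts it with probability exactly $\prod_{e\in F}P(e)/U(e)$. This probability is unknown, but a Bernoulli factory can realize it from observed transitions. Algorithm 1 gives the details.

> **Algorithm 1: Spanning-Forest Sampling.**
>
> **Calibrate**$(\delta)$. Let $\eta=1/(8S)$ and $m=\lceil3\ln(2S^2A/\delta)/(p\eta^2)\rceil$. A state is *finished* once each of its actions has $m$ recorded outcomes. Let $\hat P$ denote the recorded frequencies.
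> 1. In an unfinished state, take an action with fewer than $m$ outcomes and record the result.
> 2. In a finished state, follow the policy that minimizes, under $\hat P$, the expected time to reach an unfinished state.
> 3. When all states are finished, set $U=(1+4\eta)\hat P$.
>
> To *travel* to $s$, follow the fastest policy for reaching $s$ under $\hat P$. To *probe* $(s,a,s')$, travel to $s$, take $a$, and report heads if the next state is $s'$.
>
> **Draw**$(\pi,\gamma)$.
> 1. Sample a forest $F$ with probability proportional to $c_\gamma(F)w_U(F)$.
> 2. For each $e\in F$, feed fresh probes of $e$ to Huber's factory (Fact 2, Appendix B), with multiplier $1/U(e)$ and slack $2\eta$.
> 3. If every factory returns heads, travel to $\operatorname{root}(F)$ and stop. Otherwise return to step 1.
>
> **Collect**$(\pi)$. For $k=1,2,\dots$, call Draw$(\pi,1)$ and then follow $\pi$ for $\lceil B\sqrt k\rceil$ steps.

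Step 1 of Draw needs no interaction and only polynomially many arithmetic operations. By the matrix-tree theorem, the total forest weight is a determinant, so the choices can be made one state at a time from ratios of determinants. For $\gamma=1$, one gives each root weight $\lambda$ and uses the coefficient of $\lambda^z$.

### 5.2 SFS Convergence

Calibration *succeeds* if $|\hat P(e)-P(e)|\le\eta P(e)$ for every $e$. If it fails and an instruction becomes undefined, the agent acts arbitrarily. Proofs for this section are in Appendix B, and all results hold under Assumptions 1 and 2.

**Theorem 1 (Exact on-policy samples).** *Calibration succeeds with probability at least $1-\delta$. Conditional on success:*

1. *Its expected length is at most $C\,SAB\ln(SA/\delta)$.*
2. *Given the entire past, each later call Draw$(\pi,\gamma)$ ends in a state with law exactly $d^\pi_\gamma$ and takes at most $230B$ expected steps.*

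*The policy $\pi$ and the discount factor $\gamma\in[0,1]$ are arbitrary and may depend on the past.*

Following each draw by one action from $\pi$ gives i.i.d. rewards in $[0,1]$. This has an immediate consequence.

**Corollary 1 (Policy evaluation).** *After successful calibration, $K$ draws give an unbiased estimate of $v(\pi)$ with mean squared error at most $1/(4K)$, in $O(BK)$ expected steps. The same holds for the normalized discounted value at any $\gamma<1$.*

The next result concerns the whole data set, including calibration, probes and travel.

**Theorem 2 (On-policy data).** *For every $\pi$ and every $n$, Calibrate$(\delta)$ followed by Collect$(\pi)$ satisfies*
$$\operatorname{err}_n\le C\Big(\frac Bn\Big)^{1/3}+C\,\frac{SAB\ln(SA/\delta)}{n}+\delta .$$

Thus $O(B/\varepsilon^3+SAB\ln(SA/\varepsilon)/\varepsilon)$ steps give sampling error $\varepsilon$. On the MDPs of Proposition 1, this is polynomial in $S$. A variant controls total variation at the cost of a factor $A$.

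**Theorem 3 (Total variation).** *For every $\pi$ and $\varepsilon\in(0,1)$, there is a sampler, not depending on $P$, such that $\mathbf E\|\mu_n-\mu^\pi\|_1\le C\varepsilon$ for all*
$$n\ge AB/\varepsilon^3+SAB\ln(SA/\varepsilon)/\varepsilon .$$

**Remark 2.** The agent need not know $D$ or $p$. Given a budget $n$, it can take $m=\lceil\sqrt n\rceil$ and compute $B$ from $\hat P$. On success, this value is correct within a factor of two (see the proof of Lemma 2), and calibration takes $O(DSA\sqrt n)$ expected steps. The failure probability is at most $2S^2Ae^{-mp\eta^2/3}$. Hence $\sup_\pi\operatorname{err}_n=O(n^{-1/3})$ in *every* finite communicating MDP.

### 5.3 Policy Improvement

Standard guarantees for average-reward policy gradients depend on mixing times (Baxter and Bartlett, 2001; Bai et al., 2024). These times can diverge as a policy approaches determinism. The forest accepted by Draw gives a gradient estimate that is unaffected.

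Let $\pi_\theta(a|s)>0$ be twice continuously differentiable in $\theta\in\mathbb R^d$, with $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le G^2$. The induced chain is irreducible, so the forest accepted by Draw$(\pi_\theta,1)$ has one root. Take an action from $\pi_\theta$ at that root and observe the reward $r$. Each state $s$ now has one associated action $a_s$. Put
$$\Psi=\sum_s\nabla\log\pi_\theta(a_s|s).$$

**Corollary 2 (Policy gradient).** *After successful calibration, let $(r,\Psi)$ and $(r',\Psi')$ come from two draws. Then*
$$g=\tfrac12(r-r')(\Psi-\Psi')$$
*is unbiased for $\nabla v(\pi_\theta)$ and satisfies $\|g\|\le SG$. Moreover, $K$ gradient ascent steps of size $1/(S^2G^2\sqrt K)$ use $O(BK)$ expected environment steps and give*
$$\frac1K\sum_{k=1}^K\mathbf E\|\nabla v(\pi_{\theta_k})\|^2\le\frac{2S^2G^2}{\sqrt K}.$$

## 6 Optimality

We now address two questions.

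1. Can another method improve the dependence on $D$, $S$ or $p$?
2. Is the exponent $1/3$ in Theorem 2 necessary?

The next theorem, proved in Appendix C, settles both. The methods it covers may know $\pi$, $R$, $D$, $p$ and the support of $P$.

**Theorem 4 (Lower bounds).** *Let $10\log_2S\le D\le2^{S/4}$, $p\le1/4$ and $\varepsilon\le1/32$. Consider a method whose guarantee holds for all policies and all MDPs in $\mathcal M(S,2,D,p)$.*

1. *If it estimates $v(\pi)$ within $\varepsilon$ with probability at least $3/4$ from $n$ steps, then $n\ge cB/\varepsilon^2$.*
2. *If it has $\operatorname{err}_n\le\varepsilon$, then $n\ge cB/\varepsilon^3$.*
3. *Suppose it has a set-up phase that succeeds with probability at least $7/8$. Suppose also that, given success, the set-up has uniformly bounded expected length and the method then returns i.i.d. samples from $d_1^\pi$ in at most $b$ expected steps each. Then $b\ge cB$.*

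**Remark 3.** The exponent has a simple explanation. To learn which distribution it should reproduce, the agent must spend about $B/\varepsilon^2$ steps in states that the target policy almost never visits. Those steps may make up only about an $\varepsilon$ fraction of an on-policy data set.

**Remark 4.** Letting $p\to0$ shows that Assumption 2 cannot be dropped. Bounded diameter suffices for learning a near-optimal policy, but it does not suffice for evaluating a given one.

## 7 Discussion and Future Work

Our rates are uniform over policies. For one fixed policy that mixes quickly, on-policy sampling and ROS can be better than SFS. Our results also concern finite MDPs. Theorem 4 shows that an extension to large state spaces will need further structure.

Two quantitative gaps remain. We have not shown that the calibration cost is optimal, so our bounds for evaluation and data collection match only when $\varepsilon^{-2}\gtrsim SA\ln(SA/\varepsilon)$. In total variation, our upper and lower bounds differ by a factor $A$. We also leave an empirical study to future work.

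## 8 Conclusion

An agent can obtain on-policy data without waiting for its target policy to mix. After calibration, SFS produces exact on-policy samples at a cost bounded in terms of the environment alone. This cost is optimal, and it yields the minimax complexities $\Theta(DS^2/(p\varepsilon^2))$ for policy evaluation and $\Theta(DS^2/(p\varepsilon^3))$ for on-policy data as $\varepsilon\to0$.

## A Proof of Proposition 1

Both of our lower bounds use the chain rule for KL divergence. If one sampler is run in two MDPs $P$ and $P'$, the laws of its observations satisfy
$$\mathrm{KL}=\sum_{s,a}\mathbf E_P[N(s,a)]\;\mathrm{KL}\big(P(\cdot|s,a)\,\|\,P'(\cdot|s,a)\big).\tag{1}$$
They also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Let $L=S/2-1$. The states are $(i,j)$, with side $i\in\{0,1\}$ and height $0\le j\le L$. The start state is $(0,0)$, and the reward is $i$.

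- For $j<L$, one action moves to $(i,j+1)$ and the other returns to $(i,0)$.
- From $(i,L)$, either action moves to $(1-i,0)$ with probability $q_i$, and to $(i,0)$ otherwise.

Take $q_1=1/2$, and let $q_0=1/3$ in one MDP and $q_0=2/3$ in the other. Changing sides takes at most $3(L+1)$ expected steps, so the diameter is at most $4(L+1)=2S$.

Under the uniform policy, $d_1^\pi(i,j)=2^{-j}d_1^\pi(i,0)$. Balancing the flows between the sides gives $v(\pi)=q_0/(q_0+q_1)$. The two values are $2/5$ and $4/7$, which differ by $6/35$.

Let $N_j$ count the actions taken at $(0,j)$. A count-matching sampler has $N_{j+1}\le N_j/2+1$, and on-policy sampling has $\mathbf EN_{j+1}\le\mathbf EN_j/2$. In both cases $\mathbf EN_L\le n2^{-L}+2\le3$.

The MDPs differ only at $(0,L)$, where each observation contributes $\frac13\ln2$ to (1). Hence $\mathrm{TV}\le\sqrt{(\ln2)/2}<0.6$. The two expected errors of any estimator sum to at least $\frac6{35}(1-\mathrm{TV})>\frac1{15}$. ∎

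## B Proofs of SFS Properties

We use two published results.

**Fact 1 (Green tree formula; see Pitman and Tang, 2018).** Let $Q$ be a Markov chain on a finite set $V$, and let $Z\subset V$ be reachable from every state. For $Y\subseteq V$, let $\Phi(Y)$ be the set of maps $\varphi:V\setminus Y\to V$ whose iteration leads every state into $Y$. Give $\varphi$ the weight $\prod_{s\notin Y}Q(s,\varphi(s))$. For $s,x\notin Z$, the expected number of visits to $x$ before hitting $Z$, starting from $s$, is
$$\frac{\text{total weight of the maps in }\Phi(Z\cup\{x\})\text{ that lead }s\text{ to }x}{\text{total weight of }\Phi(Z)}.$$

**Fact 2 (Huber, 2016).** Given a multiplier $M>1$ and a slack $\xi\in(0,1)$, there is an algorithm with the following property. From i.i.d. flips of a coin with any unknown bias $q\le(1-\xi)/M$, it returns heads with probability exactly $Mq$. It uses at most $9.5M/\xi$ flips in expectation.

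For $M\le1$, we instead flip once and keep a head with probability $M$.

**Lemma 1.** *If $\Pr(F)\propto c_\gamma(F)w_P(F)$, then $\operatorname{root}(F)$ has law $d^\pi_\gamma$.*

*Proof.* Let $\gamma<1$. Add a state $\dagger$, and consider the chain that moves to $\dagger$ with probability $1-\gamma$ and otherwise follows $\pi$. Then $d^\pi_\gamma(x)$ is $1-\gamma$ times the expected number of visits to $x$ before $\dagger$.

Apply Fact 1 with $Z=\{\dagger\}$, and expand each transition probability as a sum over actions. Regard the states that point to $\dagger$ as roots. The denominator becomes $\sum_Fc_\gamma(F)w_P(F)$. Multiplying the numerator by $1-\gamma$ adds the edge $x\to\dagger$. This gives the same sum restricted to $\operatorname{root}(F)=x$, which proves the claim for $\gamma<1$.

As $\gamma\uparrow1$, the law of $F$ converges to the law proportional to $w_P$ on forests with $z$ roots. This proves the claim for $\gamma=1$. ∎

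**Lemma 2.** *Let $Z$ be a nonempty set of states. Suppose $|\hat P(e)-P(e)|\le\eta P(e)$ for all transitions from states outside $Z$. Then the fastest policy for reaching $Z$ under $\hat P$ reaches it under $P$ in at most $2D$ expected steps.*

*Proof.* In each model, some deterministic stationary policy is fastest from all states at once. The supports agree, so the same policies reach $Z$ almost surely in both models.

For such a policy, sum Fact 1 over $x$. This expresses the expected hitting time as a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree at most $S$. Its values in the two models therefore differ by a factor of at most
$$\kappa=\Big(\frac{1+\eta}{1-\eta}\Big)^S\le e^{2\eta S/(1-\eta)}\le e^{4/15}.$$

Let $\hat\sigma$ and $\sigma$ be the fastest policies under $\hat P$ and $P$, and let $T$ denote expected hitting time. Then
$$T_P(\hat\sigma)\le\kappa T_{\hat P}(\hat\sigma)\le\kappa T_{\hat P}(\sigma)\le\kappa^2T_P(\sigma)\le2D.\qquad∎$$

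### Proof of Theorem 1

*Calibration.* Draw in advance a table of the first $m$ outcomes of every state-action pair. Impossible transitions never appear in it. For every other $e$, the Chernoff bound gives
$$\Pr\big(|\hat P(e)-P(e)|>\eta P(e)\big)\le2e^{-mp\eta^2/3}\le\delta/(S^2A).$$
A union bound shows that calibration succeeds with probability at least $1-\delta$.

Condition on a successful table. Steps from finished states do not use the table, so they still follow $P$. There are at most $SAm$ recorded steps. Each is followed by at most one trip to the unfinished states, of expected length at most $2D$ by Lemma 2. The expected total is at most $(2D+1)SAm$, which proves part 1.

*Exactness.* On success, $U$ and $P$ have the same support, so $c_\gamma$ is known. Since $\eta\le1/16$, every possible transition satisfies
$$e^{-5\eta}\le\frac1{(1+4\eta)(1+\eta)}\le\frac{P(e)}{U(e)}\le\frac1{(1+4\eta)(1-\eta)}\le1-2\eta.\tag{2}$$

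By the Markov property, each probe of $e$ reports heads with probability $P(e)$, given everything before it. The upper bound in (2) lets us apply Fact 2. The factory outputs are therefore independent coins with biases $P(e)/U(e)$.

A proposal $F$ is thus accepted with probability $w_P(F)/w_U(F)$. The accepted forest has law proportional to $c_\gamma w_P$, and Lemma 1 gives the law of its root.

*Cost.* A forest has fewer than $S$ transitions. By (2), every proposal is accepted with probability at least $e^{-5/8}>1/2$. Since $U(e)\ge p$, each factory uses at most $9.5/(2\eta p)=38S/p$ probes in expectation. By Wald's identity, a call uses at most $76S^2/p$ probes in expectation.

Whether a probe is made is decided before it starts, and its conditional expected length is at most $2D+1$ by Lemma 2. Including the final trip, the expected number of steps is at most
$$(2D+1)\cdot76S^2/p+2D\le230B.\qquad∎$$

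### Proof of Theorem 2

We may assume $n\ge B$. Failed calibration contributes at most $\delta$ to the error, so condition on success and fix $f$.

Let $T_0$ be the length of calibration and $T_k$ the length of the $k$-th call to Draw. Let $L_k=\lceil B\sqrt k\rceil\le2B\sqrt k$. Let $Y_k$ be the sum of $f-\mu^\pi(f)$ over the $k$-th on-policy block.

Given the history before the $k$-th call, this block starts from the stationary law $d_1^\pi$. Hence the $Y_k$ are martingale differences, with $|Y_k|\le L_k$.

Let $K$ be the smallest integer with $\sum_{k\le K}L_k\ge n$. Since $\sum_{k\le K}\sqrt k\ge\frac23K^{3/2}$, we have $K\le3(n/B)^{2/3}$. The first $n$ steps meet only the first $K$ calls and blocks, and at most one block is incomplete. Therefore
$$n\,|\mu_n(f)-\mu^\pi(f)|\le T_0+\sum_{k\le K}T_k+L_K+\max_{j\le K}\Big|\sum_{k\le j}Y_k\Big|.\tag{3}$$

By Doob's inequality, the last term has expectation at most $2(\sum_{k\le K}L_k^2)^{1/2}\le4BK$. By Theorem 1, the right side of (3) then has expectation at most $\mathbf ET_0+236BK$. Dividing by $n$ proves the theorem. ∎

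### Proof of Theorem 3

Calibrate with $\delta=\varepsilon$, and condition on success. Use travel to collect $m'=\lceil S/(p\varepsilon^2)\rceil$ fresh outcomes of every state-action pair, and let $\tilde P$ be their frequencies. These two phases take $O(\varepsilon n)$ expected steps.

Define the vector $W(Q)$ by
$$W_x(Q)=\sum_{F:\,\operatorname{root}(F)=x}c_1(F)\,w_Q(F).$$
A forest uses at most one transition from each state, and the estimates at different states are independent. Hence $\mathbf EW_x(\tilde P)=W_x(P)$.

Any two transitions $e,e'$ from the same state satisfy
$$\mathbf E[\tilde P(e)\tilde P(e')]\le\Big(1+\frac1{m'p}\Big)P(e)P(e').$$
Expanding the square over pairs of forests gives $\mathbf EW_x(\tilde P)^2\le e^{\varepsilon^2}W_x(P)^2$. It follows that $\mathbf E|W_x(\tilde P)-W_x(P)|\le\sqrt2\,\varepsilon W_x(P)$.

Let $\tilde d$ be $W(\tilde P)$ normalized to sum to one, or any distribution if $W(\tilde P)=0$. By Lemma 1,
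$$\mathbf E\|\tilde d-d_1^\pi\|_1\le\frac{2\,\mathbf E\|W(\tilde P)-W(P)\|_1}{\|W(P)\|_1}\le3\varepsilon.$$

Now repeatedly sample a state from $\tilde d$, travel there, and follow $\pi$ for $L=\lceil D/\varepsilon\rceil$ steps. At most $K=\lceil n/L\rceil$ blocks meet the first $n$ steps. Decompose the vector of state-action counts as in (3). There are three remaining contributions.

- Travel and the incomplete block account for at most $2DK+L=O(\varepsilon n)$ expected steps.
- Given $\tilde d$, the mean count vector of a block is within $L\|\tilde d-d_1^\pi\|_1$ of $L\mu^\pi$ in $\ell_1$, because Markov kernels do not increase $\ell_1$ distance. This contributes $O(\varepsilon n)$ in expectation.
- The centered count vectors are martingale differences with mean squared Euclidean norm at most $L^2$. By Doob's inequality and Cauchy–Schwarz, their largest partial sum has expected $\ell_1$ norm at most $2L\sqrt{SAK}$. This is $O(\varepsilon n)$ because $n\ge SAD/\varepsilon^3$.

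Adding these terms and dividing by $n$ proves the theorem. ∎

### Proof of Corollary 2

The joint law of the forest and the root action is proportional to
$$\prod_s\pi_\theta(a_s|s)\prod_{e\in F}P(e).$$
Its support is finite and does not depend on $\theta$. By Lemma 1, $v=\mathbf Er$. Differentiating twice, with $\bar\Psi=\Psi-\mathbf E\Psi$, gives
$$\nabla v=\mathbf E[(r-v)\bar\Psi],\qquad\nabla^2v=\mathbf E\big[(r-v)(\bar\Psi\bar\Psi^\top+\nabla\Psi)\big].$$

The first expression is $\operatorname{Cov}(r,\Psi)=\mathbf Eg$. Since $\|\Psi\|\le SG$, we have $\|g\|\le SG$ and $\|\nabla^2v\|\le S^2G^2+SG^2\le2S^2G^2$.

A step of size $\alpha$ therefore raises $v$ by at least $\alpha\|\nabla v\|^2-\alpha^2S^4G^4$ in conditional expectation. Summing over steps and using $v\in[0,1]$ bounds the average squared gradient norm by $1/(\alpha K)+\alpha S^4G^4$. The stated step size gives the claim. ∎

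## C Proof of Theorem 4

The range of $D$ forces $S\ge22$. Fix an accuracy $\zeta\le1/8$, and put
$$u=6\zeta,\qquad L=\lfloor S/4\rfloor\ge\max(5,S/5),\qquad k=\lfloor\log_2(D/8)\rfloor\le S/4.$$

**The environments.** There are four groups of states, with $2L+3+k\le S$ states in total.

- *Homes* $x$ and $y$. One action stays. The other leaves, from $x$ to $\ell_1$ or from $y$ to a state $\rho$. The start state is $x$, and the reward is $1$ at $y$ and $0$ elsewhere.
- *A ladder* $\ell_1,\dots,\ell_L$. Either action at $\ell_i$ advances to $\ell_{i+1}$ with probability $q$, where $\ell_{L+1}=y$. Otherwise the agent *falls* to $z_1$.
- *A delay* $z_1,\dots,z_k$. Either action at $z_j$ moves to $z_{j+1}$ or to $z_1$ with equal probability, where $z_{k+1}=\rho$.
- *A router.* These are the $L+1$ internal nodes of a balanced binary tree with root $\rho$, whose leaves are the homes and the ladder states. The action selects a child. The depth is $h\le\log_2S$.

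The MDPs $P_-$ and $P_+$ have $q_-=p$ and $q_+=pe^{2u/L}$. Since $2u/L\le0.3$, we have $q_+-q_-\le3pu/L$ and $q_+\le1/2$. Assumption 2 therefore holds.

Crossing the delay takes at most $2^{k+1}$ expected steps, and leaving the ladder takes at most two. So $\rho$ can be reached from anywhere in at most $h+3+2^{k+1}$ expected steps. From $\rho$, every state outside the delay can be reached in $h$ steps. Every delay state can be reached in at most $2(h+2)+2^{k+1}$ expected steps, by visiting $\ell_L$ until a fall occurs. The diameter is thus at most $3h+7+2^{k+2}\le D$.

**The policy.** The policy routes from $\rho$ to $x$. It leaves $x$ with probability $\lambda$, leaves $y$ with probability $\lambda p^Le^u$, and is arbitrary elsewhere. Balancing the flows into and out of $y$ gives, in $P_\pm$,
$$\frac{d_1^\pi(y)}{d_1^\pi(x)}=\frac{q_\pm^L}{p^Le^u}=e^{\pm u}.$$

Excursions from the homes have finite mean lengths that do not depend on $\lambda$. As $\lambda\to0$, the stationary mass outside the homes therefore vanishes, and the difference between the two values tends to $\tanh(u/2)>2\zeta$. Fix $\lambda$ so small that the values differ by more than $2\zeta$ and the mass outside the homes is at most $\zeta/4$.

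**Any accurate method must visit the ladder often.** Suppose a method estimates $v(\pi)$ within $\zeta$ with probability at least $3/4$ in both MDPs, using $n$ steps. The laws of its observations then have $\mathrm{TV}\ge1/2$, so $\mathrm{KL}\ge1/2$.

Let $N$ count its actions on the ladder. Each contributes to (1) at most
$$\frac{(q_+-q_-)^2}{q_+(1-q_+)}\le\frac{18pu^2}{L^2}.$$
With all expectations under $P_-$, this gives
$$\mathbf EN\ge\frac{L^2}{1296\,p\,\zeta^2}\ge4.$$

**Ladder visits take time.** Let $T$ count the steps spent outside the homes. The expected number of falls is at least $\mathbf EN/2$. Between two falls the agent must cross the delay.

Each crossing ends with a visit to $z_1$ followed by $k$ consecutive advances. Any given visit to $z_1$ has this continuation with probability $2^{-k}$. The expected number of crossings is therefore at most $2^{-k}\mathbf ET$. Hence $\mathbf EN/2\le1+2^{-k}\mathbf ET$. Using $2^k\ge D/16$ and $\mathbf EN\ge4$, we obtain
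$$\mathbf ET\ge\frac D{64}\,\mathbf EN\ge\frac{cB}{\zeta^2}.\tag{4}$$

**Part 1.** Take $\zeta=\varepsilon$ in (4) and use $T\le n$.

**Part 2.** Take $\zeta=4\varepsilon$. If $\operatorname{err}_n\le\varepsilon$, then Markov's inequality shows that $\mu_n(R)$ is within $\zeta$ of $v(\pi)$ with probability at least $3/4$. So (4) applies.

Now apply the definition of $\operatorname{err}_n$ to the indicator of being outside the homes. It gives $\mathbf ET/n\le\varepsilon+\zeta/4=2\varepsilon$. Thus $n\ge\mathbf ET/(2\varepsilon)\ge cB/(32\varepsilon^3)$.

**Part 3.** Let $T_0$ bound the expected set-up length given success. Average the rewards of $K=\lceil4/\varepsilon^2\rceil$ sampled states, and abort after $\lceil16(T_0+bK)\rceil$ steps.

The set-up fails with probability at most $1/8$. Given success, the run is aborted with probability at most $1/16$, by Markov's inequality. The average errs by more than $\varepsilon$ with probability at most $1/16$, by Chebyshev's inequality. Part 1 therefore gives $\lceil16(T_0+bK)\rceil\ge cB/\varepsilon^2$. Letting $\varepsilon\to0$ yields $b\ge cB/64$. ∎
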